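\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{No Spurious Local Minima in the Kawaguchi Model of\\ Deep ReLU Neural Networks during Training: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Nitta's theorem that the Kawaguchi model of a deep ReLU network, initialized with normal weights and trained in the Neural Tangent Kernel (NTK) regime, is never at a spurious local minimum. The proof uses the symmetry between hidden neurons and two explicit perturbations of the weights. It holds for all widths, variances, step sizes and training data.
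\end{abstract}

\section{Introduction}

A local minimum, strict or not, is \emph{spurious} if it is not a global minimum. Nitta \cite{nitta} studied such minima in the \emph{Kawaguchi model}, a deep ReLU network averaged over its random pattern of active paths. His main theorem says that gradient descent meets none of them in the NTK regime. Here we prove that theorem from first principles.

\medskip\noindent
{\bf Local minima in neural networks.}
Baldi and Hornik showed, for generic data, that a linear network with one hidden layer has no spurious local minima \cite{baldi}. Kawaguchi extended this to every depth by an analysis of the Hessian \cite{kawaguchi}. He transferred the result to ReLU networks under two assumptions taken from Choromanska et al.\ \cite{choromanska}: all paths are active with the same probability, and activity is independent of the inputs and weights. Lu and Kawaguchi simplified the linear case \cite{lu}. Laurent and von Brecht treated networks without bottlenecks by perturbing the weights while keeping their product fixed \cite{laurent}. Zhang covered all widths and all data \cite{zhang}. His proof, the shortest we know of, combines the theorem of \cite{laurent}, an induction over the layers, and the two-layer theorem of Zhou and Liang \cite{zhou}. Other approaches use local openness \cite{nouiehed}, determinantal varieties \cite{trager} and orthogonal projectors \cite{lejay}.

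\medskip\noindent
{\bf Neural Tangent Kernel.}
Jacot et al.\ described the training of infinitely wide networks by a fixed kernel \cite{jacot}. Allen-Zhu et al.\ showed that the weights of a very wide ReLU network stay close to their initial values \cite{allen}. Nitta argues that Kawaguchi's assumptions hold at a wide normal initialization, appeals to these results to carry them through training, and then quotes Kawaguchi's theorem.

\medskip\noindent
{\bf Results of this paper.}
Theorem~\ref{main} contains Nitta's main theorem, and its proof quotes none of the results above. It rests on two simplifications.
\begin{enumerate}
\item Hidden neurons remain exchangeable during training, as observed by Tsuchida et al.\ \cite{tsuchida}. We note that this alone makes the Kawaguchi model a linear network with rescaled inputs at every step. No infinite-width limit or estimate on the weights is then needed.
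\item For linear networks, the difficult case is that of a rank-deficient product. We settle it, for all widths at once, by reading off the top coefficient of one polynomial.
\end{enumerate}
The whole proof is in Section~\ref{analysis}. The supplementary material concerns variants of the statement and is not used in the proof.

\section{Analysis on spurious local minima}\label{analysis}

\subsection{Kawaguchi model}

Fix $H\ge1$ hidden layers, widths $d_0,\dots,d_{H+1}\ge1$ and a constant $q>0$. The training data are $X\in\R^{d_0\times m}$ and $Y\in\R^{d_{H+1}\times m}$, with columns $X_i$ and $Y_i$. The parameter is $\Theta=(W_1,\dots,W_{H+1})$ with $W_k\in\R^{d_k\times d_{k-1}}$, and the network is
\[
x\mapsto q\,W_{H+1}\varphi(W_H\cdots\varphi(W_1x)),\qquad \varphi(u)=\max(0,u).
\]
We write $M=W_{H+1}\cdots W_1$ for the product of the weights and $\col M$ for its column space. The norm $\|\cdot\|$ is Euclidean or Frobenius.

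A \emph{path} $p=(j_1,\dots,j_H)$ selects one neuron in each hidden layer. Put $[Z_i]_p=1$ if all these neurons have positive net input on $X_i$, and $[Z_i]_p=0$ otherwise. The $j$-th output on $X_i$ is then
\begin{equation}\label{path}
\hat Y_i(\Theta,Z)_j=q\sum_p\,[Z_i]_p\,(W_{H+1})_{jj_H}\cdots(W_2)_{j_2j_1}(W_1X_i)_{j_1}.
\end{equation}
The Kawaguchi model averages over the law of $Z$ and keeps $\Theta$ as a free variable. Its error function is
\begin{equation}\label{loss}
L(\Theta)=\frac12\sum_{i=1}^m\big\|E_Z\hat Y_i(\Theta,Z)-Y_i\big\|^2 .
\end{equation}
This is the function in Kawaguchi's corollary on ReLU networks \cite[Section~3.3]{kawaguchi}, and hence the one analyzed in \cite{nitta}; see Eq.~(3) there. Eq.~(2) of \cite{nitta} displays $E_Z$ outside the square. That variant is treated in Theorem~\ref{variants}.

Suppose that $P([Z_i]_p=1)=\rho_i$ does not depend on $p$. Then $\rho_i$ factors out of the mean of \eqref{path}, and the remaining sum is a matrix product. Thus
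\begin{equation}\label{reduce}
L(\Theta)=\tfrac12\|M\tilde X-Y\|^2,\qquad \tilde X=qX\diag(\rho_1,\dots,\rho_m).
\end{equation}

\subsection{Analysis}

\noindent
{\bf NTK regime.}
The initial parameter $\Theta_0$ has independent entries, and those of $W_k$ have law $N(0,\sigma_k^2)$ with $\sigma_k>0$. Let $\Theta_t$ be the parameter after $t$ steps of gradient descent. Let $L_t$ be the function \eqref{loss} when $Z$ is distributed as the activation pattern of $\Theta_t$. The step from $\Theta_t$ may use the gradient of $L_0$ or of $L_t$. It may also use back-propagation, with $\varphi'(0)=0$, on the squared error of the ReLU network itself. The step sizes are arbitrary.

Nitta's NTK regime is the case where $\sigma_k=1/(3d_{k-1})$, the inputs are bounded and $d_0,\dots,d_{H-1}$ are large. He also takes $q=2^H$ and assumes that $XX^T$ and $XY^T$ have full rank. His conclusion is that the parameter is not at a spurious local minimum of the error function, either initially or during training \cite[Theorems~4 and~5]{nitta}. We need none of these restrictions.

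\medskip\noindent
{\bf Flow of analysis.}
Theorem~\ref{gates} computes $\rho_i$ at $t=0$, and Theorem~\ref{linear} treats every function of the form \eqref{reduce}. Together they settle the initial state (Theorem~\ref{initial}). Theorem~\ref{main} follows because the form \eqref{reduce} persists during training.

\medskip\noindent
{\bf Analysis in the initial state.}
The first statement is in \cite{nitta}; see also \cite{hanin}.

\begin{theorem}\label{gates}
At $t=0$, we have $P([Z_i]_p=1)=2^{-H}$ for every path $p$ and every $X_i\ne0$.
\end{theorem}

\begin{proof}
Condition on $W_1,\dots,W_{k-1}$. If $j_1,\dots,j_{k-1}$ are active, the signal entering layer $k$ is nonzero. The net input of $j_k$ is then a nondegenerate centered normal variable, so it is positive with probability $1/2$.
\end{proof}

The next statement is \cite[Corollary~1]{zhang}. We prove it directly.

\begin{theorem}\label{linear}
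For all widths and all $X,Y$, every local minimum of $\ell(\Theta)=\frac12\|MX-Y\|^2$ is global.
\end{theorem}

\begin{proof}
Let $\Theta$ be a local minimum and let $r=\min(d_0,\dots,d_{H+1})$. Every product of weights has rank at most $r$.

\smallskip\noindent
[\emph{For $\rank M<r$}]
We show that $G=(MX-Y)X^T$ vanishes. By convexity, $M$ then minimizes $\|MX-Y\|^2$ among all matrices.

Put $A_j=W_{H+1}\cdots W_{j+1}$, so that $A_0=M$ and $A_{H+1}=I$. Let $k\ge1$ be the first index with $\rank A_k\ge r$. For $0<j<k$ we have $\rank A_j<d_j$, so there is a unit vector $e_j$ with $A_je_j=0$. Since $\rank A_k>\rank M$, there is a vector $e_k$ with $a=A_ke_k\notin\col M$. Choose $w$ with $w^TM=0$ and $w^Ta=1$. Let $e_0\in\R^{d_0}$ and $u\in\R^{d_{H+1}}$ be arbitrary.

For real $s$ and $\tau$, add $s\,e_je_{j-1}^T$ to $W_j$ for each $0<j<k$, and add $\tau\,e_ke_{k-1}^T$ to $W_k$. Then multiply the last matrix on the left by $I+suw^T$. Since $A_j(W_j+se_je_{j-1}^T)=A_{j-1}$ for $0<j<k$, the product becomes
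\[
(I+suw^T)\big(M+\tau\,a\,b(s)^T\big)=M+\tau\,(a+su)\,b(s)^T,
\]
where $b(s)=e_0$ if $k=1$, and in general
\[
b(s)^T=e_{k-1}^T(W_{k-1}+se_{k-1}e_{k-2}^T)\cdots(W_1+se_1e_0^T)=s^{k-1}e_0^T+\text{lower powers of }s .
\]
At $\tau=0$ the product is $M$, whatever the value of $s$. So for each small $s$ the error has a local minimum at $\tau=0$, and differentiating in $\tau$ gives
\[
(a+su)^TG\,b(s)=0 .
\]
This polynomial in $s$ therefore vanishes identically. Its coefficient of $s^k$ is $u^TGe_0$. As $u$ and $e_0$ are arbitrary, $G=0$.

\smallskip\noindent
[\emph{For $\rank M=r$}]
Projecting the rows of $Y$ onto the row space of $X$ changes $\ell$ by a constant, so we may assume that $Y=KX$ for some matrix $K$. Put $\Sigma=YY^T$. Let $Q=MM^+$ be the orthogonal projector onto $\col M$, where $M^+$ is the pseudoinverse.

Replacing $W_1$ by $W_1(I+M^+N)$ and $W_{H+1}$ by $OW_{H+1}$ turns the product into $O(M+QN)$. With $O=I$, stationarity at $N=0$ gives $(MX-QY)X^T=0$. The rows of $MX-QY$ lie in the row space of $X$, so $MX=QY$. Now take $O$ orthogonal and close to $I$, and $N=(O^T-I)K$. The output becomes $OQO^TY$, and twice the error becomes $\tr\Sigma-\tr(OQO^T\Sigma)$.

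Let $O$ be the plane rotation by an angle $\theta$ from a unit vector $v\in\col M$ towards a unit vector $z\perp\col M$. Local minimality gives, for all small $\theta$,
\[
0\ge\tr(OQO^T\Sigma)-\tr(Q\Sigma)=v^T\Sigma z\,\sin2\theta+(z^T\Sigma z-v^T\Sigma v)\sin^2\theta .
\]
Hence $v^T\Sigma z=0$ and $z^T\Sigma z\le v^T\Sigma v$ for all such $v$ and $z$. So $\col M$ is invariant under $\Sigma$, and $\tr(Q\Sigma)$ is the sum of the $r$ largest eigenvalues of $\Sigma$.

The columns of any other product $M'$ lie in the range of an orthogonal projector $Q'$ of rank $r$. The number $\tr(Q'\Sigma)$ is a combination of the eigenvalues of $\Sigma$ with coefficients in $[0,1]$ that add up to $r$. Therefore
\[
\|M'X-Y\|^2\ge\tr\Sigma-\tr(Q'\Sigma)\ge\tr\Sigma-\tr(Q\Sigma)=\|MX-Y\|^2.\qedhere
\]
\end{proof}

\begin{theorem}\label{initial}
If $q=2^H$, then $L_0=\ell$, and $L_0$ has no spurious local minima.
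\end{theorem}

\begin{proof}
By Theorem~\ref{gates}, \eqref{reduce} holds with $\tilde X=X$; a zero column of $X$ stays zero. Apply Theorem~\ref{linear}.
\end{proof}

\noindent
{\bf Analysis during training.}
Training may change the activation probabilities, and it may change them differently for different inputs. This does no harm, because Theorem~\ref{linear} allows arbitrary data.

\begin{theorem}[Main theorem]\label{main}
For all widths, variances, step sizes, data and $q>0$, none of the functions $L_0,L_1,L_2,\dots$ has a spurious local minimum. In particular, no iterate and no limit point of training is a spurious local minimum of the Kawaguchi model. This holds whether the law of $Z$ is kept at its initial value, as in \cite{nitta}, or is updated during training.
\end{theorem}

\begin{proof}
Relabelling the neurons of hidden layer $k$ permutes the rows of $W_k$ and the columns of $W_{k+1}$. The law of $\Theta_0$ is invariant under relabellings. If the laws of $\Theta_0$ and $\Theta_t$ are invariant, then so are the functions $L_0$ and $L_t$. A gradient step on either function then commutes with relabellings, and so does a step of back-propagation. By induction, the law of every $\Theta_t$ is invariant.

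Any path can be relabelled into any other. Hence $P([Z_i]_p=1)$ at time $t$ does not depend on $p$. So $L_t$ has the form \eqref{reduce}, and Theorem~\ref{linear} applies to the data $(\tilde X,Y)$.
\end{proof}

\section{Discussion}

\noindent
{\bf Relation to earlier proofs.}
The division of Theorem~\ref{linear} by rank appears in \cite{nouiehed,zhang,trager}, and the conclusion $G=0$ of its first case appears in \cite{zhang,trager}. Rank-one perturbations along kernels come from \cite{laurent,zhang}, and related perturbations occur in \cite{nouiehed}. The second case is the classical projector argument \cite{baldi,lejay}, carried out on the two outer layers.

What we add is to chain the kernel vectors with a single parameter $s$ and to include the factor $I+suw^T$. Every entry of $G$ then appears as a top coefficient. This replaces Zhang's splitting at the narrowest layer, his use of \cite{laurent} on both halves, and his layer-by-layer construction. Likewise, the symmetry in Theorem~\ref{main} replaces the NTK theory used in \cite{nitta}. Since the variances are arbitrary, He initialization \cite{he} is covered as well.

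\medskip\noindent
{\bf Other error functions.}
Let $L_t^{\rm out}$ be defined like $L_t$, but with $E_Z$ outside the square. Let $L^{\rm ReLU}$ be half the squared error of the ReLU network itself, without averaging. Neither is the function in Kawaguchi's corollary. Indeed, $L^{\rm ReLU}$ can have spurious local minima at every width: take one sample with $X_1\ne0$ and $Y_1\ne0$, and make all entries of $W_1X_1$ negative. The assertion about the iterates nevertheless holds in the following form.

\begin{theorem}\label{variants}
\begin{enumerate}
\item[(a)] Allow also gradient steps on $L_0^{\rm out}$ or $L_t^{\rm out}$, and let the step sizes $\eta_t>0$ be deterministic. If $H=1$, assume that $\eta_tq\sum_i\|X_i\|\|Y_i\|<1$. Then almost surely no iterate is a spurious local minimum of any of the functions $L_0^{\rm out},L_1^{\rm out},\dots$.
\item[(b)] Take the NTK scaling of \cite{jacot}, with $d_1=\dots=d_H=n$, $\sigma_k=1$ and $q=cn^{-H/2}$. Train by back-propagation with step size $\eta$. Fix $H$, the data, $c>0$, $\eta>0$ and $T$. Then the probability that one of $\Theta_0,\dots,\Theta_T$ is a spurious local minimum of $L^{\rm ReLU}$ tends to $0$ as $n\to\infty$.
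\end{enumerate}
\end{theorem}

Unlike Theorem~\ref{main}, this says nothing about limit points. Convergence of $L^{\rm ReLU}$ to its minimum \cite{allen} is a different statement. It is not part of Nitta's theorem, and we do not prove it.

\medskip\noindent
{\bf The independence assumption.}
Our proof uses only the law of $Z$. One may still ask whether conditioning on the weights along a path changes its activation probability. Nitta's Theorem~2 asserts that it does not in the wide limit. Here is a quantitative version.

\begin{theorem}\label{indep}
Let $t=0$ and $X_i\neq0$. Extend a path $p$ by an input neuron $j_0$ and an output neuron. On an enlarged probability space there is a Bernoulli variable $B$ of mean $2^{-H}$, independent of the weights along the extended path, such that
\[
P([Z_i]_p\ne B)\le\frac{|(X_i)_{j_0}|}{2\|X_i\|}+\sum_{k=1}^{H-1}\frac1{2\sqrt{d_k}} .
\]
\end{theorem}

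The first term averages to at most $1/(2\sqrt{d_0})$ over $j_0$, but it cannot be omitted. If $X_i$ is the $j_0$-th coordinate vector, the sign of the first weight decides whether $j_1$ is active, at every width.

\section{Conclusions}

At every step of training, symmetry makes the Kawaguchi model a linear network with rescaled inputs. Two explicit perturbations show that such a network has no spurious local minima. This proves Nitta's theorem without its assumptions on the widths, the variances and the ranks of the data.

\section*{Supplementary material}

\begin{proof}[Proof of Theorem~\ref{variants}]
We first show that every $\Theta_t$ has a density. The argument, nonsingularity of the gradient descent map, is a known one; see \cite{craciun}.

For a fixed array $z$, let $f_z(\Theta)=\frac12\sum_i\|\hat Y_i(\Theta,z)-Y_i\|^2$. On each of finitely many measurable sets, step $t$ agrees with a polynomial map $F=\mathrm{id}-\eta_t\nabla f$. Here $f$ is $f_z$ for an activation pattern $z$, or $f_{EZ}$, or $Ef_Z$. If $H\ge2$, then $\nabla^2f(0)=0$. If $H=1$, the quadratic part of $f$ is $-q\sum_iY_i^TW_2D_iW_1X_i$, with $D_i$ diagonal with entries in $[0,1]$. Then $\nabla^2f(0)$ has operator norm at most $q\sum_i\|X_i\|\|Y_i\|<1/\eta_t$.

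In both cases the Jacobian determinant of $F$ is a polynomial that is nonzero at $0$. So $F$ is a local diffeomorphism outside a closed null set, and preimages of null sets under $F$ are null. By induction, every $\Theta_t$ has a density.

\smallskip
(a) Each $L_s^{\rm out}$ is a polynomial. If it is constant, it has no spurious local minima. Otherwise its critical points form a null set, which every iterate almost surely avoids.

\smallskip
(b) The condition on the step size holds for large $n$. If $X=0$, the error is constant, so assume that $X_1\ne0$. Let $h(\Theta)$ be the output of the last hidden layer on $X_1$. Suppose that $\Theta$ is a local minimum with activation pattern $z$ and $h(\Theta)\ne0$. Varying $W_{H+1}$ does not change $z$, so $\nabla_{W_{H+1}}f_z(\Theta)=0$. This polynomial map is not identically zero, because $h(\Theta)\neq0$ makes $f_z$ a nonconstant quadratic in $W_{H+1}$. Such local minima therefore lie in a finite union of null sets. It remains to show that $h(\Theta_t)\ne0$ for all $t\le T$, with probability tending to $1$.

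At $t=0$, each hidden layer multiplies the squared norm of a nonzero signal by $\sum_{j\le n}\varphi(g_j)^2$, with independent standard normal $g_j$. This factor is $(\frac12+o(1))n$ in probability. Given the last hidden layer, the outputs are centered normal. Also, an $a\times b$ standard normal matrix has expected operator norm at most $\sqrt a+\sqrt b$ \cite[Theorem~II.13]{davidson}. So for each $\varepsilon>0$ there is $\kappa$ such that, for large $n$ and with probability at least $1-\varepsilon$, the initial state satisfies
\[
\|W_k\|_{\rm op}\le \kappa\sqrt n\ \ \text{for all }k,\qquad \|\hat Y_i\|\le \kappa\ \ \text{for all }i,\qquad \|h(\Theta_0)\|\ge n^{H/2}/\kappa .
\]
On the ball $\|\Theta-\Theta_0\|\le\sqrt n$, all operator norms are then $O(\sqrt n)$. Changing one layer at a time shows that, on this ball, $h$ is $O(n^{(H-1)/2})$-Lipschitz and the outputs are $O(1)$-Lipschitz. Their Jacobians with the pattern held fixed are also $O(1)$. Hence the back-propagated gradient has norm at most $C(1+\|\Theta-\Theta_0\|)$, with $C$ independent of $n$.

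For large $n$, induction now gives $1+\|\Theta_t-\Theta_0\|\le(1+\eta C)^t$ for all $t\le T$. Thus $\|h(\Theta_t)-h(\Theta_0)\|=O(n^{(H-1)/2})$, which is less than $\|h(\Theta_0)\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{indep}]
For $1\le k\le H$, let $x_k$ be the signal entering layer $k$, and let $w_k$ be the weight vector of neuron $j_k$. Let $x_k'$ be $x_k$ with coordinate $j_{k-1}$ set to zero. Put $g_k=w_k^Tx_k'/(\sigma_k\|x_k'\|)$ if $x_k'\neq0$, and otherwise let $g_k$ be a fresh standard normal variable. Given the earlier layers, $g_1,\dots,g_{k-1}$ and all weights on the path, $g_k$ is standard normal. So the indicator $B$ of the event $g_1,\dots,g_H>0$ has mean $2^{-H}$ and is independent of the weights on the path.

If $[Z_i]_p\ne B$, there is a first $k$ for which exactly one of $w_k^Tx_k$ and $g_k$ is positive. The earlier neurons of the path are then active, so $x_k\ne0$. Given $x_k\neq0$, this disagreement has probability $\theta/\pi$, where $\theta\in[0,\pi/2]$ is the angle between $x_k$ and $x_k'$, taken to be $\pi/2$ if $x_k'=0$. Now
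\[
\frac\theta\pi\le\frac{\sin\theta}2=\frac{|(x_k)_{j_{k-1}}|}{2\|x_k\|}.
\]
For $k=1$ this is the first term of the bound. For $k\ge2$ the coordinates of $x_k$ are exchangeable. By the Cauchy--Schwarz inequality, the expectation of the right side on the event $x_k\ne0$ is then at most $1/(2\sqrt{d_{k-1}})$. Summing over $k$ gives the bound.
\end{proof}

\end{document}
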